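# An $O(\log k)$-Approximation for the $k$-Multicut Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

An instance of $k$-multicut consists of an undirected graph with edge costs, $l$ pairs of vertices, and a target $k\le l$. The task is to disconnect at least $k$ of the pairs by removing edges of least total cost. We give a randomized polynomial time $O(\log k)$-approximation algorithm for general graphs. The best previous guarantee, $O(\log l)$, depended on all the pairs, including those that stay connected. Our bound matches the one known for multicut, which is the case $k=l$.

We also show that on any proper minor-closed family of graphs, a $\sigma$-approximation for sparsest cut with general demands yields a randomized $O(\sigma)$-approximation for $k$-multicut. This gives a ratio of $O(\sqrt{\log n})$ in polynomial time on the $n$-vertex graphs of such a family.

## 1 Introduction

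In the multicut problem, we are given a graph $G=(V,E)$ with edge costs $c$ and pairs $(s_i,t_i)$, $1\le i\le l$, and we look for a cheapest edge set that separates every pair. Garg, Vazirani and Yannakakis [8] approximated it within $O(\log l)$.

The $k$-multicut problem, introduced by Golovin, Nagarajan and Singh [9] and by Levin and Segev [15], allows outliers: only $k$ pairs need to be separated, and the algorithm chooses which. The basic question about such a problem is how much this choice costs in the approximation ratio. If the right $k$ pairs were known, the algorithm of [8] would give $O(\log k)$.

On trees, the ratio 2 for multicut has been matched up to an arbitrary $\epsilon$ [16]. On general graphs, the known algorithms reduce the whole instance to a tree, and lose $O(\log n)$ [18] or $O(\log l)$ [6] even when $k$ is much smaller. To our knowledge, the best ratio in terms of $k$ alone was $k$, obtained by taking the $k$ cheapest single-pair cuts. In this paper, we show that the pairs can be chosen at a constant factor loss over [8].

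### 1.1 Our Results and Techniques.

Throughout, $\log k$ stands for $\log(2k)$, and $OPT$ is the least cost of separating at least $k$ pairs.

THEOREM 1.1. *There is a randomized polynomial time algorithm for $k$-multicut on general graphs whose solution separates at least $k$ pairs and, with high probability, costs $O(\log k)\cdot OPT$.*

Any asymptotic improvement would also improve the bound of [8] for multicut.

Recall that the sparsest cut problem asks for a cut minimizing the ratio of its cost to the number of pairs it separates. It reduces to $k$-multicut without loss: try every target, and return the best component left by any of the solutions. So Theorem 1.1 approximates sparsest cut within $O(\log k)$, where $k$ is the number of unit demand pairs separated by an optimal cut. When a minor is excluded, we prove a reduction in the other direction.

THEOREM 1.2. *Fix a proper minor-closed family of graphs. Given a polynomial time $\sigma$-approximation algorithm for sparsest cut with general demands on this family, there is a randomized polynomial time $O(\sigma)$-approximation algorithm for $k$-multicut on it. The hidden constant depends on the family.*

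Rao's algorithm [19] has $\sigma=O(\sqrt{\log n})$, so this ratio carries over to $k$-multicut, for example on planar graphs.

The proofs have three parts. In Section 2, we show that it is enough to find a cut whose cost per pair is small, when at most $k$ pairs are counted. Repeating such a step until the target is met would lose another factor of $\log k$. We avoid this by using the pairs found so far to predict the optimal ones, and then discarding the edges.

In Sections 3 to 5, we look for such a cut by merging vertices at random. For every metric on the vertices, we find a suitable cut, a violated inequality, or a region whose contraction saves more than it loses. Linear programming duality turns these regions into a random contraction that is harmless, on average, to the unknown optimum.

Section 6 contains the rounding argument that removes the dependence on $n$ and $l$. It concerns pairs around which a ball of radius $r$ has volume $O(kr)$. These pairs can have many different lengths, and rounding each length separately would be too expensive. We show that an average edge pays only a harmonic sum of size $O(\log k)$ over all the lengths together.

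### 1.2 Related Work.

Golovin *et al.* [9] and Levin and Segev [15] obtained the ratio $8/3+\epsilon$ on trees by Lagrangian relaxation. Könemann, Parekh and Segev [14] extended the method to partial cover, and Mestre [16] improved the ratio on trees to $2+\epsilon$. The reduction from general graphs to trees is from [9]. It gives $O(\log n)$ with Räcke's decomposition [18], and $O(\log l)$ with the terminal version of Englert *et al.* [6].

Guarantees that depend only on the optimal solution are known for small set expansion. Hasan and Chwa [11] gave a ratio logarithmic in the size of the set, and Anand *et al.* [1] gave one logarithmic in the number of cut edges. Both are bi-criteria results for uniform demands.

We borrow several techniques. Section 2 is a form of iterative compression [20], with the threshold rounding of [2]. Section 3 combines the round-or-cut method [4] with a minimax argument in the spirit of [18]. We use the random partitions of [3, 7]. Section 6 adapts two ideas from analysis: the large bi-Lipschitz pieces of regular curves (see [5]), and the growing and merging balls of Jerrard [12] and Sandier [21].

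## 2 Meeting the Target Exactly

We assume that costs are positive rationals, since edges of cost zero can be removed at the start. The pairs form a list $\mathcal P$, with repetitions allowed. We write $sep(F)$ for the pairs separated by an edge set $F$. A vertex set $S$ *splits* a pair if it contains exactly one of its ends.

THEOREM 2.1. *Let an integer $k\ge1$ and a number $\Gamma>0$ be given, and suppose that some $S^*\subseteq V$ with $c(\delta(S^*))\le\Gamma$ splits exactly $k$ pairs. A randomized polynomial time algorithm finds, with high probability, an edge set $F$ that separates $q\ge1$ pairs and satisfies*
$$c(F)\le\beta\,\Gamma\cdot\min\{q,k\}/k .$$
*Here $\beta=O(\log k)$ in general, and $\beta=O(\sigma)$ in the setting of Theorem 1.2.*

We call such a set $F$ *good*. Theorem 2.1 is proved in Sections 3 to 6. We first derive the main results from it.

The case $OPT=0$ is trivial. Otherwise, by trying polynomially many values, we may assume $OPT\le\Gamma\le2\cdot OPT$. Fix an optimal solution $F^*$, and a set $O$ of exactly $k$ pairs that it separates.

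LEMMA 2.1. *Given $J\subseteq\mathcal P$, we can find with high probability an edge set $\mathrm{Grow}(J)$ of cost at most $7\beta\Gamma$ that separates at least $\frac34|O\cap J|$ pairs of $J$.*

*Proof.* Suppose we know $m=|O\cap J|\ge1$, and let $k'=\lceil m/8\rceil$. While fewer than $3m/4$ pairs of $J$ are separated, more than $m/4$ pairs of $O\cap J$ remain. A random 2-coloring of the components of $G-F^*$ shows that some cut of cost at most $\Gamma$ splits at least $k'$ remaining pairs. This cut splits exactly $k'$ pairs in some prefix of the list of remaining pairs. We apply Theorem 2.1 with target $k'$ to every prefix, and add any good set that is found.

The steps before the last cost at most $\beta\Gamma\cdot(3m/4)/k'\le6\beta\Gamma$ in total, and the last costs at most $\beta\Gamma$. As $m$ is unknown, we try all $m\le k$. Among the results of cost at most $7\beta\Gamma$, we keep one that separates the most pairs of $J$. ∎

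LEMMA 2.2. *Given $J\subseteq\mathcal P$ with $|J|<k$, and a number $t\ge|J\setminus O|$, we can find an edge set $\mathrm{Compress}(J,t)$ that separates all but at most $2t$ pairs of $J$. Its cost is $O(\log k)\cdot\Gamma$ in general, and $O(\Gamma)$ on a proper minor-closed family.*

*Proof.* Minimize $\sum_ec_ex_e$ over $x\ge0$ and $y\in[0,1]^J$, subject to $\sum_iy_i\ge|J|-t$ and $x(P)\ge y_i$ for every $s_i$-$t_i$ path $P$. The solution $F^*$ shows that the optimum is at most $\Gamma$. At most $2t$ pairs have $y_i<1/2$, and $2x$ is a fractional multicut for the others. It can be rounded at a loss of $O(\log k)$ [8], or $O(1)$ when a minor is excluded [22]. ∎

> 1. Set $F\leftarrow\emptyset$.
> 2. Let $F_1=\mathrm{Grow}(\mathcal P\setminus sep(F))$ and $J'=sep(F\cup F_1)$.
> 3. Let $F_2=\mathrm{Grow}(\mathcal P\setminus J')$. If $F\cup F_1\cup F_2$ separates at least $k$ pairs, return it.
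> 4. Set $F\leftarrow\mathrm{Compress}(J',(k-|J'|)/3)$, and go to step 2.
>
> Figure 1: The algorithm for one value of $\Gamma$.

**Proof of Theorems 1.1 and 1.2:** Consider a set $J$ of pairs with *deficit* $g=k-|J|>0$. Since $|O\setminus J|=g+|J\setminus O|$, the set $\mathrm{Grow}(\mathcal P\setminus J)$ separates at least $\frac34(g+|J\setminus O|)$ new pairs. If this does not meet the target, then the deficit falls to at most $g/4$, and $|J\setminus O|<g/3$.

Suppose a round of the algorithm in Figure 1 starts with deficit $g$ and does not return. Applying the observation to $sep(F)$ shows that $J'$ has deficit $g'\le g/4$. Applying it to $J'$ shows that $|J'\setminus O|<g'/3$. So Lemma 2.2 applies in step 4, and the new $F$ has deficit at most $5g'/3<g/2$.

The algorithm therefore returns within $O(\log k)$ rounds. Its solution is the union of at most one output of Compress and two outputs of Grow, and so has the required cost. We run this many rounds for each guess of $\Gamma$, and output the cheapest feasible solution found, or $E$ if there is none. ∎

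## 3 Finding a Good Set by Random Merging

We turn to Theorem 2.1. Scale the costs so that $\Gamma=k$. Let $\hat G$ be $G$ with an additional edge of capacity 1 between the ends of each pair, and let $\hat c$ denote its capacities. A set $S\subseteq V$ is *small* if $\hat c(\delta(S))\le4k$. Note that $\hat c(\delta(S^*))\le2k$.

The algorithm maintains a partition of $V$ into *classes*, initially singletons. Its variables form a pseudometric $d$ on $V$ that vanishes inside each class. We write $d_i=d(s_i,t_i)$, and $d_S$ for the cut metric of $S$. A *valid inequality* is a homogeneous linear inequality that holds at $d_S$ for every small $S$. The ones we use have encoding length polynomial in that of the instance.

A *move* consists of:

- a union $A$ of at least two classes;
- a tree $W$ on a subset of $A$, whose edges need not belong to $\hat G$;
- a map $p$ from $A$ to the vertices of $W$;
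- a labeling of the pairs with both ends in $A$ as *short* or *long*.

Performing the move merges $A$ into one class. A move defines the following linear forms in $d$, where the sums are over edges of $\hat G$:
$$Vol(A)=\sum_{e\subseteq A}\hat c_e\,d(e),\qquad \partial(A)=\sum_{uv:\ u\in A,\ v\notin A}\hat c_{uv}\,d(u,p(u)).$$
Let $loss_i=d_i$ for a short pair, and $loss_i=d(s_i,p(s_i))+d(t_i,p(t_i))$ for a long pair. With $d(W)$ the total length of $W$, set
$$\Delta(d)=-Vol(A)+5\,\partial(A)+4\sum_i loss_i+8k\cdot d(W).$$

LEMMA 3.1. *Suppose there are at least two classes. Given a rational pseudometric $d$ that vanishes inside classes, we can find one of the following in randomized polynomial time: a good set, a valid inequality violated by $d$, or a move with $\Delta(d)\le0$.*

The lemma is proved in Section 5. Failure probabilities of subroutines can be made exponentially small, and we ignore them.

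**Proof of Theorem 2.1:** Fix the current classes. Consider the system consisting of the pseudometric and class constraints, the valid inequalities, and $\Delta(d)\ge1$ for every move. Run the ellipsoid method with Lemma 3.1 as its separation routine. If a good set is found, we stop.

Otherwise every point is cut off, and we obtain an infeasible subsystem of polynomial size [10, Chapter 6]. Only the move constraints are inhomogeneous. So Farkas' lemma gives a convex combination of the forms $\Delta$ that is nonpositive wherever the other constraints of the subsystem hold. That is, we can compute a distribution over moves with
$$\mathbb E[\Delta(d_S)]\le0\quad\text{for every small union of classes }S.\tag{1}$$
We perform a move drawn from this distribution, and repeat. The algorithm fails if it reaches a single class.

For the analysis, we follow a cut $S_j$, starting from $S_0=S^*$. If $S_j$ cuts no edge of $W$, let $S_{j+1}$ be obtained by moving all of $A$ to the side containing $W$. Evaluate the linear forms at $d_{S_j}$. The capacity of the cut grows by at most $\partial(A)-Vol(A)$. The number of pairs that are *lost*, meaning split by $S_j$ but not by $S_{j+1}$, is at most $\partial(A)+\sum_iloss_i$.

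Let $Y_0=\hat c(\delta(S_0))\le2k$ and $Y_{j+1}=Y_j+\Delta(d_{S_j})$. Stop this sequence when it reaches $4k$, or when the algorithm ends. As long as no tree has been cut,
$$Y_j\ \ge\ \hat c(\delta(S_j))+4\cdot(\text{number of losses so far}).\tag{2}$$
In particular, $S_j$ is small while $Y_j<4k$. If $S_j$ cuts $W$, then $\Delta(d_{S_j})\ge-4k+8k$, and the sequence stops. By (1), it is a nonnegative supermartingale, so it reaches $4k$ with probability at most $1/2$.

If the algorithm fails without a tree being cut, the final cut is trivial. All $k$ pairs split by $S^*$ have then been lost, and the sequence reaches $4k$ by (2). Thus a good set is found with probability at least $1/2$, and independent repetition proves the theorem. ∎

## 4 Choosing a Region to Merge

We fix $d$ for the rest of the proof, and use the constants
$$\eta=\tfrac1{25},\quad K=\lceil4e^{8/\eta}\rceil,\quad\Lambda=8K,\quad D=112K/\eta,\quad M=4D\Lambda,\quad\epsilon=\eta/(1536\Lambda).$$

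For a union of classes $A$, we build a metric space $X$. Start with $(A,d)$, and identify points at distance zero. For each edge $e$ of $\hat G$ inside $A$, attach a segment of length $d(e)$ between its ends. For each edge leaving $A$, attach an infinite ray at its end in $A$. Extend $d$ to the largest metric that does not exceed length along segments and rays.

Let $\nu$ be the measure with density $\hat c_e$ on the segment or ray of $e$. We write $B(x,r)$ for an open ball, and $\nu(x,r)$ for its measure. Spheres are finite, so they have measure zero.

Let $N\subseteq X$ be bounded and open, and meet each segment and ray in finitely many intervals. Define $cap(N)$ by counting $\hat c_e$ once for every end of such an interval of $e$ that lies outside $N$. This bounds the capacity of the edges that meet $N$ but are not contained in it. Distance functions have slope $\pm1$ along segments and rays wherever they are positive. Hence the open $t$-neighborhoods $N_t$ of a finite union of points and bounded intervals satisfy
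$$\int_a^b cap(N_t)\,dt=\nu(N_b)-\nu(N_a).\tag{3}$$

Given a tree $W$ on a subset of $A$, let $h(z)$ be the distance from $z$ to the nearest vertex of $W$. From now on, $p(v)$ is such a nearest vertex. We say that $(A,W)$ is *closed* if
$$\partial(A)+k\cdot d(W)<\eta\,Vol(A).$$
This forces $Vol(A)>0$, so $A$ has at least two classes. Let $X^\circ$ consist of $A$, the segments, and the initial part of length $h(u)$ of each ray at $u$. For a closed pair, $\nu(X^\circ)=Vol(A)+\partial(A)\le2\,Vol(A)$.

A *scale* is an integer power of $\Lambda$ that is at least the smallest positive distance in $V$. A ball $B(x,r)$ is *heavy* if $x\in A$, $r$ is a scale, and $\nu(x,r)\ge Dkr$. The next claim says that if enlarging some heavy balls adds little volume, they contain a closed pair. Its proof is in the appendix.

CLAIM 1. *Let $\mathcal B$ be a nonempty family of heavy balls, and $\omega=\nu(\bigcup_{\mathcal B}B(x,2r))$. If $\nu(\bigcup_{\mathcal B}B(x,Kr))\le2\omega$, then we can find in polynomial time a closed pair $(A',W')$ with $A'\subseteq A\cap\bigcup_{\mathcal B}B(x,Kr)$.*

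LEMMA 4.1. *If $Vol(V)>0$, we can find in polynomial time a closed pair $(A,W)$ with the following properties.*

*(a) Every open set $N$ as above that does not contain all of $A$ satisfies $diam(N)\cdot cap(N)\ge\eta\,\nu(N)/2$.*

*(b) Let $Z_r$ be the union of the heavy balls $B(x,r)$ with $2Kr\le h(x)$. Then $\sum_r\nu(Z_r)\le4\,Vol(A)$.*

*Proof.* Start with $A=V$ and $W$ a single vertex. We describe two tests. Each either establishes one of the properties, or gives a closed pair on a proper subset of $A$, with which we start again.

For (a), look for a closed pair $(A',\{o\})$ with $A'\subsetneq A$. For fixed $o$, the function $\partial(A')-\eta\,Vol(A')$ is submodular. So we can minimize it for each choice of $o\in A'$ and of a class to exclude [10]. Suppose there is no such pair, and let $A'=N\cap A$. Each interval of $N$ has length at most $diam(N)$, so $Vol(A')\ge\nu(N)-diam(N)\,cap(N)$. Therefore
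$$diam(N)\,cap(N)\ \ge\ \eta\,Vol(A')\ \ge\ \eta\big(\nu(N)-diam(N)\,cap(N)\big),$$
which gives (a).

For (b), let $\mathcal B_1$ be the heavy balls with $2Kr\le h(x)$. Let $\mathcal B_{j+1}$ consist of those $B(x,r)\in\mathcal B_1$ for which some $B(y,R)\in\mathcal B_j$ has $d(x,y)+Kr\le2R$. Put $\Omega_j=\bigcup_{\mathcal B_j}B(x,2r)$. The $K$-fold enlargements of the balls of $\mathcal B_{j+1}$ lie in $\Omega_j$, and contain no vertex of $W$. So if $\nu(\Omega_{j+1})>\nu(\Omega_j)/2$ for some $j$, Claim 1 gives a smaller closed pair.

Otherwise $\sum_j\nu(\Omega_j)\le2\nu(\Omega_1)\le4\,Vol(A)$, because $\Omega_1\subseteq X^\circ$. Two intersecting balls with scales $r<R$ satisfy $d(x,y)+Kr\le2R$. Hence a point in $m$ of the sets $Z_r$ lies in each of $\Omega_1,\dots,\Omega_m$, and (b) follows. ∎

## 5 Bounding the Loss

Let $(A,W)$ be as in Lemma 4.1. Consider a set $I$ of pairs with both ends in $A$, each with a designated end, which we call $s_i$. Ends are always counted with multiplicity. For $\rho>0$, we say that $I$ is *$\rho$-thin* if one of the following holds.

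- **(T1)** Every $i\in I$ has $d_i>\rho$, and no vertex of $A$ has $Mk$ designated ends within distance $\rho$.
- **(T2)** Every $i\in I$ has $0<d_i\le16\rho$, and $\nu(s_i,r)\le Mkr/4$ for all $r\in[d_i,16\rho]$.

LEMMA 5.1. *Let $I$ be $\rho$-thin, and $N=\bigcup_{i\in I}B(s_i,2\rho)$. If $\sum_{i\in I}\min\{d_i,\rho\}>\epsilon\,\nu(N)$, then we can find, in randomized polynomial time, a good set or a valid inequality violated by $d$.*

We first show how this implies Lemma 3.1.

### 5.1 From Thin Families to a Move.

**Proof of Lemma 3.1:** If $Vol(V)=0$, take $A=V$, let $W$ be one vertex, and label all pairs short. This move has $\Delta(d)=0$. Otherwise, take $(A,W)$ from Lemma 4.1. Below, only pairs with both ends in $A$ are considered.

*Extending the tree.* Call an end $v$ of pair $i$ *long* if $h(v)\le2d_i$. While some $x\in A$ with $h(x)>0$ has at least $Mk$ long ends within distance $h(x)/4$, add the edge from $x$ to $p(x)$ to $W$, and update $h$ and $p$.

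The sum of $\min\{2d_i,h(v)\}$ over all ends is initially at most $4\,Vol(A)$. A step adds length $h(x)$, and decreases this sum by at least $Mk\,h(x)/2$. So the added length is at most $8\,Vol(A)/(Mk)$, and afterwards
$$\partial(A)\le\eta\,Vol(A),\qquad k\cdot d(W)\le2\eta\,Vol(A).\tag{4}$$
Since $h$ only decreases, both properties in Lemma 4.1 still hold.

Label pair $i$ long if both its ends are long, and designate the end with the larger value of $h$. Label the other pairs short. Both ends of a short pair have $h>d_i$. We now disregard pairs with $loss_i=0$.

*Designating ends of short pairs.* Fix a scale $r$, let $\phi=r/(8\Lambda)$, and consider the short pairs with $d_i\in(r/\Lambda,r]$. While some end has fewer than $Mk$ remaining ends within distance $\phi$, designate it and remove its pair. If all pairs are removed, then no vertex has $Mk$ of these designated ends within distance $\phi/2$. Indeed, the first of them to be removed would have had all of them within distance $\phi$.

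Suppose instead that a nonempty set $J$ remains. Let $C$ be a maximal set of its ends with pairwise distances greater than $2\phi$. Then $|C|\le2|J|/(Mk)$, and each end $v$ is within $2\phi$ of some $\pi(v)\in C$. Let $W'$ be a spanning forest of the graph on $C$ with edges $\pi(s_i)\pi(t_i)$, $i\in J$. Consider the inequality
$$\sum_{i\in J}d_i\ \le\ \sum_{i\in J}\big(d(s_i,\pi(s_i))+d(t_i,\pi(t_i))\big)+4k\cdot d(W').$$
It is valid: for a cut that avoids $W'$ it is the triangle inequality, and a small cut splits at most $4k$ pairs. At $d$, the left side exceeds $|J|r/\Lambda$. The edges of $W'$ have length at most $2r$, so the right side is at most $4\phi|J|+16r|J|/M\le|J|r/\Lambda$. The inequality is violated, and we return it.

*Grouping the pairs.* For a long pair, let $r_i$ be the least scale that is at least $h(s_i)$. For a short pair, let $r_i$ be the least scale $r\ge d_i$ such that $B(s_i,r)$ is heavy or $2Kr>h(s_i)$. In both cases,
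$$h(s_i)>r_i/\Lambda,\qquad loss_i\le4\min\{d_i,r_i\}.$$
Fix a scale $r$, and let $\rho=r/(16\Lambda)$. The pairs with $r_i=r$ fall into three $\rho$-thin families.

1. The long pairs satisfy (T1). They have $d_i\ge h(s_i)/2>\rho$. If $Mk$ designated ends were within $\rho$ of a vertex, they would be within $2\rho<h(s_i)/4$ of any one of them, and the tree would have been extended.
2. The short pairs with $d_i>r/\Lambda$ satisfy (T1), because $\rho=\phi/2$.
3. The short pairs with $d_i\le r/\Lambda$ satisfy (T2). No scale in $[d_i,r/\Lambda]$ gives a heavy ball at $s_i$, and $M/4=D\Lambda$.

Let $N^r$ be the union of the balls $B(s_i,2\rho)$ over the three families. If $2Kr\le h(s_i)$, the ball lies in $Z_r$. Otherwise it lies in $X^\circ$, and its points have $r/(2\Lambda)<h<\Lambda r/2$. A point satisfies this last condition for at most two scales. Hence
$$\sum_r\nu(N^r)\le4\,Vol(A)+2\nu(X^\circ)\le8\,Vol(A).$$

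If Lemma 5.1 applies to one of the families, we return its output. If not, then
$$\sum_iloss_i\ \le\ 64\Lambda\cdot3\epsilon\sum_r\nu(N^r)\ \le\ \eta\,Vol(A).$$
Together with (4), this gives $\Delta(d)\le(-1+5\eta+4\eta+16\eta)Vol(A)=0$. ∎

### 5.2 Finding a Good Set in a Thin Family.

We first separate many pairs at a low average cost, and then break the solution into pieces with $O(k)$ pairs each. The first step uses the following lemma, proved in Section 6.

LEMMA 5.2. *Suppose $A$ satisfies Lemma 4.1(a). Let $I$ be a nonempty set of pairs inside $A$ with $d_i>0$ and $\nu(s_i,d_i)\le Mkd_i$, and let $Y=\bigcup_{i\in I}B(s_i,d_i/8)$. In randomized polynomial time, we can find $F\subseteq E$ that separates $q\ge1$ pairs of $I$, with*
$$\frac{c(F)}q\le O(\log k)\cdot\frac{\nu(Y)}{\sum_{i\in I}d_i}.$$

The second step uses a standard decomposition.

FACT 5.1. *Let $G'$ be a subgraph of $G$ with a multiset of terminals. Suppose every vertex of $G'$ has fewer than $Mk$ terminals at distance less than $r$. In expected polynomial time, we can remove edges of cost at most $(\tau/r)\sum_{e\in G'}c_ed(e)$ so that every component with a terminal has $d$-diameter less than $r$. Here $\tau=O(\log k)$ in general, and $\tau=O(1)$ on a proper minor-closed family.*

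The second bound is the theorem of Klein, Plotkin and Rao [13], applied with edge lengths $d(e)$. The first is the partition of [3]. Remove the edges of length at least $r/2$, choose $u\in[r/8,r/4]$ uniformly, and order the terminals randomly. Assign each vertex to the first terminal within distance $u$, if any. The $j$-th nearest terminal to an edge $e$ cuts it with probability at most $8d(e)/(jr)$, and fewer than $Mk$ terminals can cut it.

**Proof of Lemma 5.1:** By (3), for some $t\in(\rho,2\rho)$, the $t$-neighborhood $N_t$ of the designated ends has $cap(N_t)\le\nu(N)/\rho$. Let $G'=(V',E')$ consist of the vertices and edges of $G$ contained in $N_t$. Let $F_0$ be the other edges of $G$ with an end in $V'$. Then $c(F_0)\le\nu(N)/\rho$.

*Separating many pairs.* In case (T1), set $Q=I$ and $F_1=\emptyset$. These pairs will be separated by the splitting step.

In case (T2), let $Q$ start as the pairs with $t_i\notin V'$, which $F_0$ separates. While $\sum_{I\setminus Q}d_i>\epsilon\nu(N)/2$, we add an edge set to $F_1$, and add the pairs it separates to $Q$. For general graphs, we take the set from Lemma 5.2 for $I\setminus Q$. Since $Y\subseteq N$, it costs $O(\log k)$ per pair.

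In the setting of Theorem 1.2, we instead run the sparsest cut algorithm on $G'$ with the pairs $I\setminus Q$. We use its cut if that costs at most $2\sigma/\epsilon$ per pair. Otherwise, every cut metric satisfies
$$\sum_{i\in I\setminus Q}d_i\le\frac\epsilon2\sum_{e\in E'}c_ed(e).$$
The metric $d$ violates this inequality, and we return it.

If no inequality is returned, we end with $\rho|Q|>\epsilon\nu(N)/2$. So $c(F_0)=O(|Q|)$, and $c(F_1)$ is $O(\log k)\cdot|Q|$ or $O(\sigma)\cdot|Q|$, according to the setting.

*Splitting.* The terminals are the designated ends of $Q$. Suppose some $x\in A$ has at least $Mk$ terminals within distance $r\le\rho$, and choose $x$ and $r$ with $r$ minimal. This can happen only in case (T2). Let $i$ be the shortest of the corresponding pairs. If $d_i\ge4r$, then $B(s_i,d_i)$ contains length $d_i/2$ of the edge of each of these pairs, contradicting (T2). Hence $0<d_i<4r$, and
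$$\nu(x,2r)\le\nu(s_i,4r)\le Mkr.$$

By (3), some ball $B(x,t')$ with $r<t'<2r$ has $cap(B(x,t'))\le Mk$. Cut the edges of $G'$ that meet this ball and are not contained in it. Apply Fact 5.1 with radius $r$ to the part of $G'$ inside the ball, which is allowed by the minimality of $r$. Then delete the vertices and terminals in the ball from $G'$. This step costs at most $(1+\tau)Mk$ and disposes of at least $Mk$ terminals.

Repeat the step as long as possible, and then apply Fact 5.1 with radius $\rho$ to what remains. The set $F_2$ of all edges cut in this way costs at most $(1+\tau)|Q|+\tau\nu(N)/\rho=O(\tau)\cdot|Q|$.

Let $F=F_0\cup F_1\cup F_2$. Every component of $G-F$ has fewer than $Mk$ terminals. Also, $F$ separates all of $Q$. In case (T1), this is because the components with terminals have diameter less than $\rho$. So if a component $P$ has $q_P$ terminals, $\delta(P)$ separates at least $q_P$ pairs. Since $\sum_Pc(\delta(P))\le2c(F)$ and $\sum_Pq_P=|Q|$, some $P$ with $q_P\ge1$ has
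$$c(\delta(P))\le\frac{2c(F)}{|Q|}\,q_P\le\frac{2M\,c(F)}{|Q|}\min\{q_P,k\}.$$
Thus $\delta(P)$ is good, for the value of $\beta$ stated in Theorem 2.1. ∎

## 6 Rounding All Lengths Together

It remains to prove Lemma 5.2. We use the further constants
$$M_0=12\cdot2^{4/\eta},\qquad M_1=2^{15}M_0^2,\qquad L=16M_1/\eta.$$
For $i\in I$, let $\rho_i=d_i/(13L)$ and $\lambda_i=\nu(s_i,\rho_i)/\rho_i$. The edge of pair $i$ gives $\lambda_i\ge1$, and the hypothesis gives $\lambda_i=O(k)$. Call $i$ *regular* if $\nu(s_i,5\rho_i)\le M_1\nu(s_i,\rho_i)$, and *irregular* otherwise.

We construct polynomially many candidate edge sets. Let $\psi$ be the least ratio, among the candidates, of cost to number of separated pairs of $I$. We may assume $\psi>0$. For each of the two kinds of pairs, we show that
$$\sum_i\rho_i\le O(\log k)\cdot\nu(Y)/\psi,\tag{5}$$
which proves the lemma.

### 6.1 Regular Pairs.

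Let $f\ge0$ be a 1-Lipschitz function on $X$ with bounded support. *Testing* $f$ means adding the cuts $\delta(\{v\in A:f(v)>\theta\})$, $\theta>0$, to the candidates. Integrating over $\theta$ shows that every tested function satisfies
$$\psi\sum_{j\in I}|f(s_j)-f(t_j)|\le\nu(\{f>0\}).\tag{6}$$

Let $T_j=B(s_j,2\rho_j)$. Let $u_i(x)$ be the number of pairs $j\in I$ with $d_j\le d_i$ and $x\in T_j$. Put $\gamma=64LM_1/\psi$, and $T_i^*=\{x\in T_i:u_i(x)\le\gamma\lambda_i\}$.

CLAIM 2. *If $i$ is regular, then $\nu(T_i^*)\ge\eta\lambda_i\rho_i/64$.*

*Proof.* Subdivide $X$ at distances $\rho_i$ and $2\rho_i$ from $s_i$, and consider flows between these two spheres under the capacities $\hat c$. A minimum cut has capacity $cap(N)$ for an open set $N$ with $B(s_i,\rho_i)\subseteq N\subseteq T_i$. This set does not contain $t_i$. By Lemma 4.1(a), there is a flow of value $\eta\lambda_i/8$.

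Decompose this flow into simple paths between the spheres. The sum of value times length over the paths is at most $\nu(T_i)\le M_1\lambda_i\rho_i$. So paths of length at most $L\rho_i$ carry at least $\eta\lambda_i/16$ units. It suffices to show that each such path has length at least $\rho_i/4$ inside $T_i^*$.

Parametrize the path by length as $z(a)$. The function $d(s_i,z(a))-a/(2L)$ has slope at most 1, and rises by at least $\rho_i/2$ in total. Let $H$ be the set of points where it equals its running maximum. Then $H$ has length at least $\rho_i/2$. For $z(a),z(a')\in H$ with $a<a'$,
$$d(s_i,z(a'))-d(s_i,z(a))\ \ge\ \frac{a'-a}{2L}\ \ge\ \frac{d(z(a),z(a'))}{2L}.\tag{7}$$

Test $f_1=\max\{0,3\rho_i-d(\cdot,H)\}$ and $f_2=\max\{0,5\rho_i-d(\cdot,s_i)\}$. Both vanish outside $B(s_i,5\rho_i)$. Let $J$ be the set of pairs $j\in I$ such that $d_j\le d_i$ and $T_j$ meets $H$. Take $j\in J$. If $d(t_j,H)\ge3\rho_j$, then $f_1(s_j)-f_1(t_j)\ge\rho_j$. Otherwise both ends lie in $B(s_i,5\rho_i)$. Applying (7) to their nearest points in $H$ gives
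$$|f_2(s_j)-f_2(t_j)|\ \ge\ \frac{d_j-5\rho_j}{2L}-5\rho_j\ \ge\ \rho_j.$$
So (6) yields $\sum_{j\in J}\rho_j\le2M_1\lambda_i\rho_i/\psi$.

By (7), $H\cap T_j$ has length at most $8L\rho_j$. The integral of $u_i$ along $H$ is therefore at most $16LM_1\lambda_i\rho_i/\psi=\gamma\lambda_i\rho_i/4$. So $u_i>\gamma\lambda_i$ on a part of $H$ of length at most $\rho_i/4$, as required. ∎

Fix $x\in Y$, and list the regular pairs $i$ with $x\in T_i^*$ by nondecreasing length. The $m$-th of them has $m\le u_i(x)\le\gamma\lambda_i$. So $1/\lambda_i\le\min\{1,\gamma/m\}$, and the list has $\gamma\cdot O(k)$ entries. It follows that
$$\sum_{i:\,x\in T_i^*}\frac1{\lambda_i}\ \le\ \gamma\cdot O(\log k).$$
Integrating over $x$ and applying Claim 2 proves (5) for the regular pairs.

### 6.2 Irregular Pairs.

Near an irregular pair, the density $\nu(x,r)/r$ rises sharply with $r$. The next claim limits how often it can fall again. It is a consequence of Lemma 4.1(a), and is proved in the appendix.

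CLAIM 3. *Let $\lambda>0$. Consider finitely many pairs of concentric balls $B(x,r)$, $B(x,R)$ in $X$, with $r<R$, $\nu(x,r)\ge M_0\lambda r$ and $\nu(x,R)\le\lambda R$. Suppose no outer ball contains all of $A$. Then the union of the inner balls has at most half the measure of the union of the outer balls.*

For each power of two $r$, let $I_r$ be the irregular pairs with $5r\le\rho_i<10r$, and let $Y_r=\bigcup_{i\in I_r}B(s_i,4r)$. If $I_r\ne\emptyset$, we run the following variant of the partition in [3, 7].

Let $Y'=\bigcup_{i\in I_r}B(s_i,6r)$. Draw independent *centers* from $Y'$ with distribution proportional to $\nu$, stopping before each draw with probability $r/(r+\nu(Y'))$. Choose $u\in[r,2r]$ uniformly. Cut each edge of $G$ that contains a point $x\in Y_r$ at distance exactly $u$ from some center, and at distance at least $u$ from all earlier centers. The expected number of centers is $O(kl)$, and polynomially many bits of precision suffice.

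Pair $i\in I_r$ is separated whenever some center is at distance less than $u$ from $s_i$. To see this, let $z$ be the first such center, and follow an $s_i$-$t_i$ path of $G$ in $X$. If the path leaves $A$, continue along the ray. The path must leave $B(z,u)$. Its first point at distance $u$ from $z$ or from an earlier center lies in $Y_r$, on an edge that is cut. Since $\nu(s_i,r)\ge r$, each pair of $I_r$ is separated with probability at least $1/2$.

For $x\in Y_r$, count the centers at distance between $r$ and $2r$ from $x$ that are closer to $x$ than all earlier centers. The expected count is
$$g_r(x)=\int_{a=r}^{2r}\frac{d\nu(x,a)}{\nu(x,a)+r}=\ln\frac{\nu(x,2r)+r}{\nu(x,r)+r}.$$
Averaging over $u$ as in (3), the expected cost is at most $C_r=\frac1r\int_{Y_r}g_r\,d\nu$. With probability at least $1/12$, the cost is at most $4C_r$ and at least $|I_r|/4$ pairs are separated. We make polynomially many trials, and take each as a candidate. With high probability $\psi\le16C_r/|I_r|$ for every $r$, and so
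$$\sum_{i\text{ irregular}}\rho_i\ \le\ \frac{160}\psi\sum_r\int_{Y_r}g_r\,d\nu.\tag{8}$$

Let $x\in B(s_i,4r)$ with $i\in I_r$. Put $a=\max\{1,\nu(x,r)/r\}$ and $b=\nu(x,64r)/(64r)$. We have
$$B(x,r)\subseteq B(s_i,\rho_i),\qquad B(s_i,5\rho_i)\subseteq B(x,64r)\subseteq B(s_i,d_i/8).$$
Thus $b=O(k)$, and irregularity gives $b/a\ge M_1/64=512M_0^2$.

For $\lambda\in\{1,2,4,\dots\}$, say that $r$ is *$\lambda$-rising* at $x$ if $x\in Y_r$ and $a\le\lambda\le b/M_0$. For given $r$ and $x\in Y_r$, the number of such $\lambda$ is at least
$$\log_2\frac b{aM_0}-1\ \ge\ \frac12\log_2\frac{65b}a\ \ge\ \frac{g_r(x)}2.$$
Only $O(\log k)$ values of $\lambda$ occur in all. By (8), it remains to show that for each $\lambda$, the number of $\lambda$-rising radii has integral $O(\nu(Y))$.

Suppose $x$ has more than $7m$ such radii. Taking every seventh one gives $r_0>\dots>r_m$ with $64r_j<r_{j-1}$. For each $j\ge1$, the balls $B(x,64r_j)$ and $B(x,r_{j-1})$ form a pair as in Claim 3. Indeed, the outer ball lies in some $B(s_i,d_i/8)$, and so misses $t_i$. The outer ball for $j+1$ lies in the inner ball for $j$.

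For any finite set of such points $x$, applying the claim $m$ times shows that their innermost balls cover measure at most $2^{-m}\nu(Y)$. By compactness, the same bound holds for every compact set of such points, and hence for the set of all of them. The integral is therefore at most $7\sum_{m\ge0}2^{-m}\nu(Y)=14\nu(Y)$. This proves (5) for the irregular pairs, and completes the proof of Lemma 5.2. ∎

## 7 Conclusions and Open Problems

We have shown that $k$-multicut can be approximated within the same $O(\log k)$ factor as a multicut instance with $k$ pairs. The algorithm is randomized, it calls the ellipsoid method repeatedly, and its constants are very large. A deterministic or combinatorial algorithm with the same guarantee would be of interest.

Our bound counts pairs. We do not know whether it extends to pairs with arbitrary profits, with $k$ the number of pairs separated by an optimal solution.

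A recent preprint [17] asserts that planar metrics embed into $L_1$ with constant distortion. If such embeddings can be computed in polynomial time, then Theorem 1.2 gives a polynomial time constant factor approximation for planar $k$-multicut.

## References

[1] A. Anand, E. Lee, J. Li, and T. Saranurak. Approximating small sparse cuts. *Proc. STOC*, 2024.

[2] D. Bienstock, M. X. Goemans, D. Simchi-Levi, and D. Williamson. A note on the prize collecting traveling salesman problem. *Mathematical Programming*, 59, 1993.

[3] G. Calinescu, H. Karloff, and Y. Rabani. Approximation algorithms for the 0-extension problem. *Proc. SODA*, 2001.

[4] R. D. Carr, L. K. Fleischer, V. J. Leung, and C. A. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. *Proc. SODA*, 2000.

[5] G. David and S. Semmes. *Analysis of and on Uniformly Rectifiable Sets*. AMS, 1993.

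[6] M. Englert, A. Gupta, R. Krauthgamer, H. Räcke, I. Talgam-Cohen, and K. Talwar. Vertex sparsifiers: new results from old techniques. *SIAM J. Comput.*, 43, 2014.

[7] J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *J. Comput. Syst. Sci.*, 69, 2004.

[8] N. Garg, V. V. Vazirani, and M. Yannakakis. Approximate max-flow min-(multi)cut theorems and their applications. *SIAM J. Comput.*, 25, 1996.

[9] D. Golovin, V. Nagarajan, and M. Singh. Approximating the k-multicut problem. *Proc. SODA*, 2006.

[10] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[11] M. K. Hasan and K.-Y. Chwa. Approximation algorithms for the weighted t-uniform sparsest cut and some other graph partitioning problems. *J. Comput. Syst. Sci.*, 82, 2016.

[12] R. L. Jerrard. Lower bounds for generalized Ginzburg–Landau functionals. *SIAM J. Math. Anal.*, 30, 1999.

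[13] P. Klein, S. A. Plotkin, and S. Rao. Excluded minors, network decomposition, and multicommodity flow. *Proc. STOC*, 1993.

[14] J. Könemann, O. Parekh, and D. Segev. A unified approach to approximating partial covering problems. *Proc. ESA*, 2006.

[15] A. Levin and D. Segev. Partial multicuts in trees. *Theoretical Computer Science*, 369, 2006.

[16] J. Mestre. Lagrangian relaxation and partial cover. *Proc. STACS*, 2008.

[17] OpenAI. Planar graph metrics embed into $L_1$ with constant distortion. Preprint, 2026.

[18] H. Räcke. Optimal hierarchical decompositions for congestion minimization in networks. *Proc. STOC*, 2008.

[19] S. Rao. Small distortion and volume preserving embeddings for planar and Euclidean metrics. *Proc. SoCG*, 1999.

[20] B. Reed, K. Smith, and A. Vetta. Finding odd cycle transversals. *Operations Research Letters*, 32, 2004.

[21] E. Sandier. Lower bounds for the energy of unit vector fields and applications. *J. Funct. Anal.*, 152, 1998.

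[22] É. Tardos and V. V. Vazirani. Improved bounds for the max-flow min-multicut ratio for planar and $K_{r,r}$-free graphs. *Information Processing Letters*, 47, 1993.

## A Proofs

### A.1 Proof of Claim 1

Scan $\mathcal B$ by decreasing radius, and keep each ball that is disjoint from those already kept. Let $\mathcal S$ be the kept balls, and $U_t=\bigcup_{\mathcal S}B(x,tr)$. Each ball of $\mathcal B$ meets a kept ball that is at least as large. Hence
$$\omega\le\nu(U_4)\le\nu(U_K)\le2\omega,\qquad Dk\sum_{\mathcal S}r\le\omega.$$
Choose $t\in[4,K]$ with $\ln t$ uniformly distributed.

*Linking the centers.* Two balls $B(x,r)$ and $B(y,R)$ of $\mathcal S$ with $r\le R$ are *adjacent* if $d(x,y)\le t(R+3r)$. The first is *buried* if $d(x,y)\le t(R-3r)$ for some choice of the second. Distinct radii differ by a factor of at least $\Lambda\ge6$, so the triangle inequality gives two facts.

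1. A ball adjacent to a larger buried ball is buried.
2. Two balls that are adjacent to a ball smaller than both are adjacent to each other.

Link the unburied balls of each radius along a spanning forest of their adjacency graph. Also link each unburied ball to a smallest larger adjacent ball, if there is one. By the first fact, that ball is unburied. By the second fact and induction on decreasing radius, any two adjacent unburied balls are connected by links.

Links between equal radii have length at most $4Kr$ per ball. Now consider the link from $B(x,r)$ to a larger ball. Let $t_0$ be the first value in $[4,K]$ at which it is adjacent to a larger ball, and let $R$ be the radius of such a ball. For $t\ge t_0$, the link has length at most $2KR$. For $t\ge t_0(R+3r)/(R-3r)$, the ball $B(x,r)$ is buried. So the link is present with probability at most $12r/R$. The expected total length of all links is therefore at most
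$$28K\sum_{\mathcal S}r\le\frac{\eta\,\omega}{4k}.$$

*The boundary.* For $v\in A\cap U_t$, let $b(v)$ be the ball of $\mathcal S$ that maximizes $tr-d(x,v)$, with ties broken in a fixed order. Let $y(v)$ be the maximum, and $r(v)$ the radius of $b(v)$. A buried ball cannot attain the maximum.

Call an edge $uv$ of $\hat G$ *covered* if $u,v\in A\cap U_t$ and $y(u)+y(v)>d(u,v)$. In this case $b(u)$ and $b(v)$ are equal or adjacent. An *exit* is a pair $(v,e)$, where $v\in A\cap U_t$ and $e$ is an uncovered edge at $v$. Let $\xi_t=\sum_{(v,e)}\hat c_e\,t\,r(v)$, summed over exits. We have
$$\nu(U_t)=\sum_{e\text{ covered}}\hat c_e\,d(e)+\sum_{(v,e)\text{ exit}}\hat c_e\,y(v).$$
The function $\nu(U_t)$ is continuous and piecewise linear, with derivative $\xi_t/t$. So $\mathbb E[\xi_t]\le\omega/\ln(K/4)\le\eta\omega/8$.

*Choosing a component.* For each connected group of unburied balls, let $A'$ be the set of vertices $v$ with $b(v)$ in the group, and let $W'$ be a spanning tree of its links. The set $A'$ is a union of classes. It contains the center $x$ of each ball of the group, since that ball is equal or adjacent to $b(x)$.

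Each covered edge lies inside one such $A'$. Moreover, both $y(v)$ and the distance from $v$ to $W'$ are at most $t\,r(v)$. Summing over the groups,
$$\sum\partial(A')\le\xi_t,\qquad\sum Vol(A')\ge\omega-\xi_t.$$
So the expectation of $\sum\big(\partial(A')+k\cdot d(W')-\eta\,Vol(A')\big)$ is at most $\eta\omega/4+\eta\omega/4-\eta\omega<0$. For some $t$, one of the groups gives a closed pair. The construction changes at only polynomially many rational values of $t$, so we can try all possibilities. ∎

### A.2 Proof of Claim 3

Choose disjoint inner balls greedily by decreasing radius, so that their triples cover all the inner balls. Each chosen ball $B(x,r)$ starts a *cluster*, which is the closed ball of radius $3r$ about $x$ and has *size* $s=6r$.

Let a time $t$ run from 1 to $T=2^{4/\eta}$. A cluster of size $s$ formed at time $t_0$ becomes, at time $t$, its closed neighborhood of radius $s(t-t_0)/2$. Whenever two clusters meet, they are replaced by their union, and their sizes are added. Such merges are done one at a time. A cluster of size $s$ always has diameter at most $ts$.

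For a cluster, let $B(x,R)$ be the largest outer ball among those of its chosen inner balls. We claim that $s\le6R/M_0=R/(2T)$. This holds initially, since $M_0\lambda r\le\lambda R$. After a merge, the bounds for the two parts give $Ts\le R$. So the cluster lies within distance $R$ of $x$, and has measure at most $\lambda R$. It also contains disjoint inner balls of total measure at least $M_0\lambda s/6$, which restores the bound.

Thus every cluster stays inside an outer ball, and Lemma 4.1(a) applies to the corresponding open neighborhood. Let $m(t)$ be the measure of the union of the clusters. Merges do not change $m(t)$. Between merges the clusters are disjoint, and (3) gives, for almost every $t$,
$$m'(t)=\sum_C\frac{s(C)}2\,cap(C)\ \ge\ \sum_C\frac{s(C)}2\cdot\frac{\eta\,\nu(C)}{2t\,s(C)}=\frac{\eta}{4t}\,m(t).$$
Hence $m(T)\ge T^{\eta/4}m(1)=2m(1)$. The clusters cover the inner balls at time 1, and lie in the outer balls at time $T$. ∎
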